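# Too Much of a Good Thing: Sample Size vs. Margin Optimality in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Gaussian clusters with orthogonal means, all KKT points of the max-margin problem for two-layer ReLU networks are known to generalize and to be non-robust. We ask whether they maximize the margin, and show that more data makes the answer worse. Suppose that there are $n=d^a$ examples in dimension $d$. If $a<1/2$, all KKT points of all widths compute the same function, which is the global optimum. If $a>1/2$, spurious local optima appear. In the limit of high dimension and then many clusters, the worst KKT point attains exactly a fraction $1/\sqrt{8a-3}$ of the maximum margin.

## 1 Introduction

The implicit bias of gradient flow in homogeneous networks is usually described as margin maximization. What is proved is weaker: once the data is fitted, the flow converges in direction to a KKT point of a non-convex max-margin problem [LL20, JT20]. On specially built datasets, such a point can be arbitrarily far from optimal [VSS22].

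Frei, Vardi, Bartlett and Srebro [FVBS23] avoided this difficulty by proving statements about all KKT points. For a mixture of $k$ nearly orthogonal Gaussian clusters, they showed that every KKT point generalizes and, when the classes are balanced, has adversarial perturbations of norm $O(\sqrt{d/k})$. Their proof needs only one example from each cluster. Its conclusions are the same for all sample sizes from $k\ln^2 d$ to super-polynomial in $d$.

In this work, we ask what the remaining examples do. *Does a larger sample push the KKT points towards the max-margin network?* One might expect so, since the extra examples are correctly labeled and barely change the maximum margin. We show that beyond roughly $\sqrt d$ examples the opposite happens. For orthogonal cluster means, our contributions are the following:

- If $k\ln^2d\le n\le \sigma\sqrt{d/k}/\ln^2 d$, where $\sigma$ is the noise level, then w.h.p. the KKT conditions are sufficient for global optimality. All KKT points compute the same two-neuron network, whose robust radius is $(1+o(1))\sqrt{d/k}$.
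- If $n=d^a$ with $a>1/2$, then this fails, and we determine by how much. Every KKT point, of any width, asymptotically attains at least a fraction $1/\sqrt{8a-3}$ of the maximum margin. With sufficiently many clusters, there are local optima that come arbitrarily close to this fraction, and gradient flow is trapped near them from an open set of initializations.

Section 2 gives the setting. Sections 3 and 4 state the two results with proof ideas, and Section 5 discusses what remains open. Complete proofs are in the appendix.

### Related work

**Optimality of KKT points.** All KKT points are globally optimal on *orthogonally separable* data, where the sign of each inner product is determined by the two labels [LLWA21, Theorem H.2]; see also [PL21, WP22]. Our data lacks this property, since inner products between clusters take both signs. Global optimality is also known for leaky ReLU networks on nearly orthogonal points [FVBSH23], where no neuron can ignore an example.

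Suboptimal KKT points on specific datasets appear in [VSS22] and, for univariate networks, in [DLP+26]. We are not aware of an earlier sharp approximation ratio for KKT points on a random data model.

**Networks trained on clusters.** Min and Vidal [MV24] conjectured that, from a small initialization, gradient flow learns a network whose two neurons average the means of the two classes. Li et al. [LPLL25] proved this *feature averaging* for gradient descent over a finite time horizon. They assume a small initialization, a fixed second layer, $d=\Omega(k^{10})$ and $n=\Omega(k^7)$.

In its range of $n$, our first result gives feature averaging in the infinite-time limit, with both layers trained, from every initialization that fits the data. Our second result shows that for large $n$ some assumption on the initialization is necessary.

**Support vectors and spurious minima.** In high-dimensional linear classification, all examples are often support vectors [HMX21]. Our transition is driven by the end of the analogous phenomenon. Spurious minima are also known for the population squared loss in teacher–student models [SS18, HLS26]. The ones found here depend on the sample size and are absent when it is small.

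## 2 Preliminaries

Let $\phi(z)=\max\{0,z\}$. A network of width $m$ is $\mathcal N_\theta(x)=\sum_{j\in[m]}v_j\phi(w_j^\top x+b_j)$, where $\theta$ collects all the parameters. For a dataset $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$, the max-margin problem is
$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\mathcal N_\theta(x_i)\ge1\ \text{ for all } i\in[n].\tag{1}$$
At a KKT point there are multipliers $\lambda_i\ge0$, which vanish unless $y_i\mathcal N_\theta(x_i)=1$, such that
$$(w_j,b_j)=v_j\sum_i\lambda_iy_i\phi'_{ij}\,(x_i,1),\qquad v_j=\sum_i\lambda_iy_i\phi'_{ij}\,(w_j^\top x_i+b_j).\tag{2}$$
Here $\phi'_{ij}\in[0,1]$ is a subgradient of $\phi$ at $w_j^\top x_i+b_j$. For any locally Lipschitz homogeneous model, local minimizers of (1) are KKT points [LL20].

The *normalized margin* is $\gamma(\theta)=\min_iy_i\mathcal N_\theta(x_i)/\|\theta\|^2$. It equals $1/\|\theta\|^2$ at a KKT point. Let $\gamma^*$ be its supremum over networks of all widths.

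Gradient flow is run on $\mathcal L(\theta)=\frac1n\sum_i\ell(y_i\mathcal N_\theta(x_i))$, where $\ell(t)$ is $e^{-t}$ or $\log_2(1+e^{-t})$. When $\mathcal L(\theta)<1/n$, define $\tilde\gamma(\theta)=\ell^{-1}(n\mathcal L(\theta))/\|\theta\|^2$. Then $\tilde\gamma\le\gamma$. If $\gamma(\theta)>0$, then $\tilde\gamma(t\theta)\to\gamma(\theta)$ as $t\to\infty$.

**Theorem 2.1** ([LL20, JT20]). *If $\mathcal L(\theta(t_0))<1/n$, then $\tilde\gamma(\theta(t))$ is non-decreasing for $t\ge t_0$, and $\theta(t)$ converges in direction to a KKT point of (1).*

We use the distribution of [FVBS23] with orthogonal means. The vectors $\mu^{(1)},\dots,\mu^{(k)}\in\mathbb R^d$ are orthogonal and have norm $\sqrt d$, and $0<\sigma\le1$. Each example independently picks $q_i$ uniformly from $[k]$, and then $x_i\sim\mathsf N(\mu^{(q_i)},\sigma^2I_d)$ and $y_i=y^{(q_i)}$.

The sets $Q_\pm=\{q:y^{(q)}=\pm1\}$ are non-empty, and $k_\pm=|Q_\pm|$. We write $I^{(q)}=\{i:q_i=q\}$ and $n_q=|I^{(q)}|$. "W.h.p." means with probability $1-o(1)$ as $d\to\infty$. For large $d$, both regimes below satisfy the distributional assumption of [FVBS23].

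## 3 Uniqueness

We first show that a small dataset determines the trained network completely.

**Theorem 3.1.** *Let $k,\sigma,n$ depend on $d$ and satisfy*
$$k\ln^2 d\le n\le\frac{\sigma\sqrt{d/k}}{\ln^2d}.$$
*Then w.h.p. Problem (1) is feasible for every width $m\ge2$, and every KKT point of every width satisfies $\gamma(\theta)=\gamma^*$. All these points compute the same function*
$$\mathcal N(x)=\phi(w_+^\top x+b_+)-\phi(w_-^\top x+b_-),$$
*where $\big\|w_\pm-\frac1d\sum_{q\in Q_\pm}\mu^{(q)}\big\|=o(\sqrt{k/d})$ and $|b_\pm|=O(k/d)$.*

By Theorem 2.1, every gradient flow that reaches loss below $1/n$ therefore maximizes the margin globally. The non-robustness bound of [FVBS23] also becomes exact, and no longer depends on the balance between the classes.

**Corollary 3.2.** *In the setting of Theorem 3.1, w.h.p. over $\mathcal S$ and a test example $(x,y)$, the distance from $x$ to $\{x':y\mathcal N(x')\le0\}$ is $(1+o(1))\sqrt{d/k}$.*

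### 3.1 Proof idea

A neuron that serves $h$ orthogonal clusters costs $\sqrt h$. A KKT point is therefore wasteful when its neurons ignore some clusters of their own class.

In the range of Theorem 3.1, all examples are support vectors, with nearly equal multipliers within each cluster. If a typical neuron is active on one example of a cluster in its class, then (2) makes it active on that whole cluster. So to ignore a cluster it must be inactive on all of its examples, and the noise rules this out.

It follows that each class has a neuron that is active on the entire class. These two neurons certify that $\lambda$ is an optimal dual solution.

## 4 Suboptimality

We now turn to larger datasets. For $a\ge1/2$ let
$$\kappa_a=\frac1{\sqrt{8a-3}}.$$

**Theorem 4.1.** *Fix $a\ge1/2$, $\epsilon>0$, $\sigma\in(0,1]$ and $k_+,k_-$. Let $n=\lfloor d^a\rfloor$.*

1. *W.h.p., every KKT point of every width satisfies $\gamma(\theta)\ge(\kappa_a-\epsilon)\gamma^*$.*
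2. *If $a>1/2$, there are $k_0$ and $m$, depending only on $a$ and $\epsilon$, such that the following holds w.h.p. whenever $k_\pm\ge k_0$. Problem (1) at width $m$ has a local minimizer with $\gamma(\theta)\le(\kappa_a+\epsilon)\gamma^*$. From a non-empty open set of initializations, gradient flow converges in direction to a KKT point that satisfies the same bound.*

Adding zero neurons gives such KKT points at every larger width. Together, Theorems 3.1 and 4.1 cover every $a>0$. As $d\to\infty$ and then $k_\pm\to\infty$,
$$\inf_{\theta\ \mathrm{KKT}}\frac{\gamma(\theta)}{\gamma^*}\ \longrightarrow\ \frac1{\sqrt{\max\{1,\,8a-3\}}}\qquad\text{in probability.}$$

**Example 1.** Let $\sigma=1$ and let $k_\pm$ be large constants. With $d^{0.49}$ examples there is no spurious KKT point. With $d$ examples there is a local optimum with about $1/\sqrt5$ of the maximum margin, in which each neuron averages about a fifth of the clusters of its class. With $d^2$ examples the ratio is about $1/\sqrt{13}$.

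### 4.1 Proof ideas

Project the noise onto the span of the means, and divide by $\sigma\sqrt{2\ln n}$. Each cluster then fills the unit ball of $\mathbb R^k$, with about $n^{1-\|z\|^2}$ examples near the point $z$. Only about $\sqrt d$ of them carry the multipliers. We show that they occupy a cap
$$\{\|z\|\le1:\ \langle\hat g_q,z\rangle\le-R\},\qquad R^2=1-\tfrac1{2a},$$
where $\hat g_q$ is the direction of the network's gradient on cluster $q$.

Being active on a non-support vector has no effect on (2), so a neuron can ignore cluster $q$ by being inactive on this cap. Let $\rho$ be the cosine between the neuron and $\hat g_q$. On this scale, the neuron's largest input on the cap is
$$\Gamma=\sqrt{1-R^2}\sqrt{1-\rho^2}-R\rho-R\rho'.\tag{3}$$
The last term appears because the neuron is itself built from the caps of other clusters, whose noise points away from $\mu^{(q)}$.

Suppose that a class attains a fraction $\kappa<1$ of its optimal margin. An averaging argument finds a neuron and a cluster that it ignores with $\rho,\rho'\le\kappa$. A symmetric design shows that all such pairs can have $\rho\approx\rho'\approx\kappa$. Setting $\rho=\rho'=\kappa$ and $\Gamma=0$ gives $\kappa=\kappa_a$.

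## 5 Discussion

The generalization and non-robustness guarantees of [FVBS23] hold across a transition in the set of KKT points. Below roughly $\sqrt d$ examples this set is a single optimal network. Above it, the support vectors are an increasingly biased part of the sample, and this lets neurons specialize.

Our results have three limitations. The means are exactly orthogonal. Theorem 4.1 keeps $k$ fixed and gives no rate, so it does not determine how the threshold depends on $k$. Finally, we do not show that a standard random initialization reaches the spurious optima. The finite-time result of [LPLL25] suggests that a small one does not, and the case of large initializations is open.

## A Structural implications of the KKT conditions

Replace $x_i$ by $(x_i,1)/\sqrt d$ and $\theta$ by $d^{1/4}\theta$, and absorb $b_j$ into $w_j$. This preserves outputs, KKT points and margin ratios. From now on,
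$$x_i=e_{q_i}+\xi_i+d^{-1/2}e_0,\qquad \xi_i\sim\mathsf N(0,\nu^2I_d),\qquad\nu=\sigma/\sqrt d,$$
where $e_q=\mu^{(q)}/\sqrt d$ and $e_0$ is the new coordinate.

Let $\eta=C_0\nu\sqrt{\ln(nd)}$ for a large absolute constant $C_0$. In both theorems $1/d\le\nu$ and $k\eta\to0$. Standard Gaussian, chi-squared and binomial tail bounds give the following w.h.p.

- **(P1)** For all $i,l,q$ we have $|\langle e_q,\xi_i\rangle|\le\eta$ and $\big|\langle x_i,x_l\rangle-\mathbb 1[q_i=q_l]-\sigma^2\mathbb 1[i=l]\big|\le\eta$.
- **(P2)** For all $q$ we have $n/(2k)\le n_q\le2n/k$.

Write $\mathbf 1_Q=\sum_{q\in Q}e_q$. By (P1), the network $\phi(\langle\mathbf 1_{Q_+},x\rangle)-\phi(\langle\mathbf 1_{Q_-},x\rangle)$ has margins $1+O(k\eta)$. Hence (1) is feasible at width $2$, with value at most
$$(1+o(1))\big(\sqrt{k_+}+\sqrt{k_-}\big).\tag{4}$$

For use in Section C.4 we allow *masks*. Neuron $j$ may have a set $M_j$ of clusters of label $\operatorname{sign}(v_j)$, on whose examples its output is replaced by $0$. Then (2) holds with $\phi'_{ij}=0$ on these examples. Ordinary networks have $M_j=\emptyset$.

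Consider a possibly masked KKT point, and let $f_i\ge1$ be its margin on example $i$. By (2), $\|w_j\|=|v_j|$. Delete the zero neurons, and define
$$s_j=\operatorname{sign}(v_j),\quad c_j=v_j^2,\quad u_j=w_j/|v_j|,\quad\alpha_{ji}=\lambda_i\phi'_{ij},\quad\bar\alpha_{jq}=\sum_{i\in I^{(q)}}\alpha_{ji},\quad L_j=\sum_i\alpha_{ji}.$$
Then $\frac12\|\theta\|^2=\sum_jc_j$, and $u_j=s_j\sum_iy_i\alpha_{ji}x_i$ is a unit vector. For $i\in I^{(q)}$, (P1) shows that $h_{ji}=\langle u_j,x_i\rangle$ satisfies
$$\big|h_{ji}-s_jy_i(\bar\alpha_{jq}+\sigma^2\alpha_{ji})\big|\le\eta L_j.\tag{5}$$

Let $A_j$ be the set of clusters $q\notin M_j$ of label $s_j$ such that $h_{ji}>0$ for all $i\in I^{(q)}$. On these clusters $\alpha_{ji}=\lambda_i$. Finally, let
$$\Lambda_q=\sum_{i\in I^{(q)}}\lambda_i,\qquad p_q=\sum_{j:\,q\in A_j}c_j.$$
The next lemma refines the bounds on cluster sums in [FVBS23] to individual multipliers.

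**Lemma A.1.** *Assume (P1), (P2) and $k\eta\le1/12$.*

1. *If $q\notin A_j$, then $\bar\alpha_{jq}\le\eta L_j$, and $|h_{ji}|\le3\eta L_j$ for $i\in I^{(q)}$. In particular $A_j\ne\emptyset$.*
2. *$\sum_jc_jL_j\le2k$.*
3. *For $i\in I^{(q)}$, we have $p_q\Lambda_q=1+O(k\eta+1/n_q)$ and $p_q\lambda_i=\frac1{n_q+\sigma^2}+O(k\eta/\sigma^2)$.*

*Proof.* Suppose that $q\notin A_j$ and $\bar\alpha_{jq}>0$, so $q\notin M_j$. If $y^{(q)}=s_j$, then some $i\in I^{(q)}$ has $h_{ji}\le0$. If $y^{(q)}=-s_j$, then some $i\in I^{(q)}$ has $\alpha_{ji}>0$, and so $h_{ji}\ge0$. In both cases (5) gives $\bar\alpha_{jq}\le\eta L_j$, and then it also bounds $|h_{ji}|$. If $A_j$ were empty we would get $L_j\le k\eta L_j$, and so $u_j=0$.

Let $L=\sum_jc_jL_j$. By (5) and item 1,
$$|f_i-p_q(\Lambda_q+\sigma^2\lambda_i)|\le3\eta L\qquad(i\in I^{(q)}).$$
If $\Lambda_q>0$, the cluster contains a tight constraint, so $p_q\Lambda_q\le1+3\eta L$. Therefore $L\le\sum_qp_q\Lambda_q+k\eta L\le k+4k\eta L$, which gives item 2.

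The displayed error is now at most $6k\eta\le1/2$, so $p_q,\Lambda_q>0$. The example of $I^{(q)}$ with the largest multiplier has $f_i=1$, and all others have $f_i\ge1$. Hence $p_q\sigma^2\lambda_i$ varies by at most $12k\eta$ over $I^{(q)}$, and $p_q\Lambda_q(1+\sigma^2/n_q)=1+O(k\eta)$. Item 3 follows. ∎

## B Proof of Theorem 3.1 and Corollary 3.2

Let $N=n/k\ge\ln^2d$ and $\tau=n\eta/\sigma^2$. The upper bound on $n$ gives
$$k\eta\le n\eta\le\tau=O(k^{-1/2}\ln^{-3/2}d),\qquad\tau\eta\sqrt k=o(\nu).\tag{6}$$
Define $\bar x_q=\frac1{n_q+\sigma^2}\sum_{i\in I^{(q)}}x_i$.

### B.1 Training dataset properties

For a compact set $T$, let $w(T)=\mathbb E\max_{u\in T}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. Let $G$ be a standard Gaussian matrix with $M$ rows. We use two inequalities of Gordon [Gor85]:

- If $T$ lies in the unit ball, then $\mathbb E\max_{u\in T}\|Gu\|\le\sqrt M+w(T)$.
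- If $T$ and $V$ lie in unit spheres, then $\mathbb E\min_{u\in T}\max_{v\in V}\langle Gu,v\rangle\ge w(V)-w(T)$.

Both random variables are $1$-Lipschitz in $G$. So each deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

**Lemma B.1.** *W.h.p. the following holds for all $Q\in\{Q_+,Q_-\}$, all $\emptyset\ne A\subsetneq Q$, and all $t\in[1,\infty)^A$ with $\|t\|_1\le|Q|$. Some example $l$ with $q_l\in Q\setminus A$ satisfies*
$$\Big\langle\sum_{q\in A}t_q\bar x_q,\ x_l\Big\rangle\ge\frac{\nu\|t\|}7.$$

*Proof.* Condition on cluster assignments that satisfy (P2). Drop the coordinate $e_0$, whose contribution is positive. Fix $Q$ and $A$. Let $b=|Q\setminus A|$, and let $M\ge bN/2$ be the number of examples in these $b$ clusters.

Write $U(t)=\sum_{q\in A}t_q\bar x_q$. We may assume (P1) for the examples in the clusters of $A$. It gives $\|t\|/2\le\|U(t)\|\le2\|t\|$ for all $t\in\mathbb R^A$.

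Let $T=\{U(t)/\|U(t)\|\}$, where $t$ ranges over the vectors in the statement. They satisfy $\|t-\mathbf 1\|_1\le b$ and $\|t\|\ge\sqrt{|A|}$, so $w(T)=O(1+b\sqrt{\ln k/|A|})$. Also $w(T)\le\sqrt{|A|}$, since $T$ spans at most $|A|$ dimensions. Together these bounds give $w(T)=O(\sqrt{b\ln d})$. The same argument applies to $\{Dt/\|t\|\}$ for any diagonal $D$ with $\|D\|\le1$.

The numbers $\langle\bar x_q,e_r\rangle$, for $q\in A$ and $r\in Q\setminus A$, are independent centered Gaussians of variance at most $2\nu^2/N$. By the first inequality, with probability $1-d^{-3b}$ all admissible $t$ satisfy
$$\sum_{l:\,q_l\in Q\setminus A}\langle U(t),e_{q_l}\rangle^2=O(\nu^2\|t\|^2\,b\ln d).$$

The noise vectors of these $M$ examples are independent of $T$. Apply the second inequality to them, with $V$ the set of non-negative unit vectors. We have $w(V)\ge\sqrt M/2$ for large $M$, and $b\ln d=o(M)$. Hence with probability $1-d^{-3b}$ all admissible $t$ satisfy
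$$\big\|\big(\phi(\langle U(t),\xi_l\rangle)\big)_l\big\|\ge\nu\|U(t)\|\sqrt M/3\ge\nu\|t\|\sqrt M/6.$$
The two bounds give $\|(\phi(\langle U(t),x_l\rangle))_l\|\ge\nu\|t\|\sqrt M/7$, so some entry is at least $\nu\|t\|/7$. For each $b\ge1$ there are at most $2d^b$ choices of $(Q,A)$, and a union bound completes the proof. ∎

### B.2 A neuron that is active on its entire class

Fix a KKT point without masks. By Lemma A.1 and (P2),
$$p_q\lambda_i=\frac{1+O(\tau)}{n_q+\sigma^2}>0\qquad(i\in I^{(q)}).$$

Let $C=\sum_{j:s_j=1}c_j$, and let $t_q=C/p_q\ge1$ for $q\in Q_+$. The average of $\sum_{q\in A_j}t_q$ over the positive neurons, with weights $c_j/C$, equals $k_+$. Choose a positive neuron $j$ for which this sum is at most $k_+$. Put $A=A_j$ and $t=(t_q)_{q\in A}$. By Lemma A.1, we have $CL_j\le2\|t\|_1\le2k$ and
$$Cu_j=\sum_{q\in A}t_q\bar x_q+\sum_i\beta_ix_i,\qquad\|\beta\|_1=O(\tau\|t\|_1),\tag{7}$$
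where $\beta_i\ge0$ on the clusters of $Q_+\setminus A$.

Suppose that $A\ne Q_+$. Take $l$ from Lemma B.1, and let $r=q_l$. In $\langle\sum_i\beta_ix_i,x_l\rangle$, the terms from cluster $r$ are non-negative. The others sum to at most $\eta\|\beta\|_1=o(\nu\|t\|)$ in absolute value, by (6). Hence $h_{jl}>0$ and $\alpha_{jl}=\lambda_l$. It follows that
$$\frac k{6n}\le p_r\lambda_l\le C\bar\alpha_{jr}\le\eta CL_j\le2k\eta.$$
This contradicts $n\eta\to0$, so $A_j=Q_+$. Write $u_+=u_j$, and define $u_-$ in the same way for the negative class.

### B.3 Optimality and uniqueness

We verify the standard dual certificate (cf. [WP22]). Let $F(u)=\sum_i\lambda_iy_i\phi(\langle u,x_i\rangle)$. Given a unit vector $u$, let $I'$ be the set of positive examples with $\langle u,x_i\rangle\le0$, and let $x'=\sum_{i\in I'}\lambda_ix_i$.

On negative examples, use $\lambda_i\phi(z)\ge\alpha_{ji}z$. This gives $F(u)\le\langle u,u_+-x'\rangle$. Moreover,
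$$\|u_+-x'\|^2=1-\sum_{i\in I'}\lambda_i\big(2h_{ji}-\langle x',x_i\rangle\big).$$
For $i\in I'\cap I^{(q)}$, (5) and (P1) show that the bracket is at least $\Lambda_q-3\eta L_j\ge(\frac12-6k\eta)/C>0$. Thus $F(u)\le1$, with equality only if $u=u_+$. In the same way $F(u)\ge-1$, with equality only if $u=u_-$.

Consequently, every feasible $\theta'$ of any width satisfies
$$\sum_i\lambda_i\le\sum_i\lambda_iy_i\mathcal N_{\theta'}(x_i)=\sum_jv'_jF(w'_j)\le\sum_j|v'_j|\|w'_j\|\le\tfrac12\|\theta'\|^2.$$
By (2), equality holds throughout for $\theta'=\theta$. So every KKT point is optimal over all widths.

Any other KKT point $\theta'$ must then also give equality. Hence all its constraints are tight, and $\mathcal N_{\theta'}(x)=c_+\phi(\langle u_+,x\rangle)-c_-\phi(\langle u_-,x\rangle)$ for some $c_\pm$. The function $C\phi(\langle u_+,\cdot\rangle)$ is at least $1/4$ on positive examples and is $O(k\eta)$ on negative ones, and symmetrically for $u_-$. So one constraint of each label determines $c_\pm$, and $\mathcal N_{\theta'}=\mathcal N_\theta$.

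All positive neurons of $\theta$ have direction $u_+$, so $t=\mathbf 1$ in (7). The remainder there has norm $O(\tau k)=o(\sqrt k)$. The Gaussian part of $\sum_{q\in Q_+}\bar x_q$ has norm $O(\sqrt{k/N})$ w.h.p. Thus $\|Cu_+-\mathbf 1_{Q_+}\|=o(\sqrt k)$, and the $e_0$-coordinate of $Cu_+$ is $O(k/\sqrt d)$. The negative class is symmetric, and undoing the rescaling proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* In the original coordinates, let $h_\pm(x)=w_\pm^\top x+b_\pm$. By Theorem 3.1,
$$\sum_q\big(w_\pm^\top\mu^{(q)}-\mathbb 1[q\in Q_\pm]\big)^2=o(k).$$
The test noise contributes to $h_\pm$ a Gaussian of variance $O(k/d)$. So w.h.p. $h_\pm(x)=\mathbb 1[y=\pm1]+o(1)$.

If $y=1$, the set in question is $\{h_+\le h_-\}\cup\{h_+\le0\}$. The distance to the first half-space is $(1+o(1))/\|w_+-w_-\|=(1+o(1))\sqrt{d/k}$. The distance to the second is at least $(1-o(1))\sqrt{d/k}$. The case $y=-1$ is symmetric. ∎

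## C Proof of Theorem 4.1

In this appendix constants may depend on $a,k,\sigma$, but not on the width.

### C.1 Training dataset properties

Let $\delta=\nu\sqrt{2\ln n}$, $\omega=\ln^{-3}d$ and $R=\sqrt{1-1/(2a)}$. Then $\eta=O(\delta)$, $1/n_q=O(\delta)$ and $1/\delta=n^{1-R^2+o(1)}$.

Identify $\operatorname{span}(e_1,\dots,e_k)$ with $\mathbb R^k$. Write $\xi_i=\delta z_i+\zeta_i$ with $z_i\in\mathbb R^k$ and $\zeta_i\perp\mathbb R^k$. The two parts are independent, and the density of $z_i$ is proportional to $n^{-\|z\|^2}$.

A *cell* is a cube of the grid $\omega\mathbb Z^k$ that meets the ball of radius $2$. There are $\operatorname{polylog}(d)$ cells. For a cell $K$, let $I_{qK}=\{i\in I^{(q)}:z_i\in K\}$ and $\bar n_{qK}=n_q\Pr[z_i\in K]$. In addition to (P1) and (P2), each of the following holds w.h.p.

- **(P3)** For a fixed open ball at distance $t<1$ from the origin, each cluster has at least $n^{1-t^2-o(1)}$ points $z_i$ in it. For fixed $t>0$, at most $n^{1-t^2+o(1)}$ examples have $\|z_i\|\ge t$.
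- **(P4)** For all $q,K,i$, we have $\frac12\bar n_{qK}-\ln^2d\le|I_{qK}|\le2\bar n_{qK}+\ln^2d$, and $\big|\sum_{l\in I_{qK}\setminus\{i\}}\langle\zeta_l,\zeta_i\rangle\big|=O(\delta\sqrt{|I_{qK}|})$. Also $|\langle\zeta_l,\zeta_i\rangle|=O(\delta)$ for $l\ne i$.
- **(P5)** For every set of at most $2/\delta$ examples, the Gram matrix of their $\zeta_i$, with its diagonal set to zero, has operator norm $O(\sqrt\delta)$.

The counts follow from the Chernoff and Markov inequalities. The sum in (P4) is an inner product of two independent Gaussian vectors, and is bounded as in (P1).

For (P5), the singular values of a standard Gaussian $d'\times s$ matrix lie within $\sqrt s+t$ of $\sqrt{d'}$ with probability $1-2e^{-t^2/2}$. Take $s=\lfloor2/\delta\rfloor$ and $t^2=4s\ln n$, and use a union bound over the sets. This gives the norm bound $O(\nu^2\sqrt{ds\ln n})=O(\sqrt\delta)$.

With rational balls, radii and slacks in the exponents, these properties form a countable family of events whose probabilities tend to $1$. If a claim does not hold w.h.p., a diagonal argument gives a sequence of datasets with $d\to\infty$ on which the claim fails and each property eventually holds. It therefore suffices to argue deterministically along such a sequence, and we may pass to subsequences. Along it, $\max_i\|z_i\|\le1+o(1)$.

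### C.2 The support vectors form a cap

Take a possibly masked KKT point for each dataset in the sequence. By (P1),
$$1=\|u_j\|^2=\sum_q\bar\alpha_{jq}^2+\sigma^2\sum_i\alpha_{ji}^2+O(\eta L_j^2),$$
so $L_j=\Theta(1)$. Lemma A.1 now gives
$$\sum_jc_j=O(1),\quad p_q,\Lambda_q=\Theta(1),\quad p_q\Lambda_q\to1,\quad\lambda_i=O(\delta),\quad\bar\alpha_{jq}=O(\delta)\ \text{ for } q\notin A_j.\tag{8}$$

Define
$$\bar u_j=\sum_{r\in A_j}\Lambda_re_r,\qquad\bar z_r=\frac1{\Lambda_r}\sum_{l\in I^{(r)}}\lambda_lz_l,\qquad\chi_i=\sum_r\Big|\sum_{l\in I^{(r)}\setminus\{i\}}\lambda_l\langle\zeta_l,\zeta_i\rangle\Big|.$$
Then $\|\bar u_j\|=1+O(\delta)$. For distinct $i\in I^{(q)}$ and $l\in I^{(r)}$,
$$\langle x_l,x_i\rangle=\mathbb 1[q=r]+\delta\big(z_i(r)+z_l(q)\big)+\langle\zeta_l,\zeta_i\rangle+O(\delta^2).$$
Together with (8), this sharpens (5) to
$$h_{ji}=\delta\big(\langle\bar u_j,z_i\rangle+o_{jq}\big)+s_jy_i\sigma^2\alpha_{ji}+O(\chi_i+\delta^2),\qquad o_{jq}=\frac{s_jy^{(q)}\bar\alpha_{jq}}\delta+\sum_{r\in A_j}\Lambda_r\bar z_r(q).\tag{9}$$
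If $q\notin A_j$, then $o_{jq}=O(1)$.

For each cluster $q$, let $g_q=\sum_{j:q\in A_j}c_j\bar u_j$ and $\hat g_q=g_q/\|g_q\|$. Define $T_q$ by $1-\delta T_q=\delta\sum_{j:q\in A_j}c_jo_{jq}$. Let
$$\psi_q(z)=\sum_{\substack{j:\ s_j=y^{(q)}\\ q\notin A_j\cup M_j}}c_j\phi(\langle\bar u_j,z\rangle+o_{jq}),\qquad\tilde\psi_q(z)=\sum_{j:\ s_j\ne y^{(q)}}c_j\phi(\langle\bar u_j,z\rangle+o_{jq}),$$
and define the *margin deficit*
$$D_q(z)=T_q-\langle g_q,z\rangle-\psi_q(z)+\tilde\psi_q(z).$$

For $i\in I^{(q)}$ let $\beta_i=\sum_{j:q\notin A_j}c_j\alpha_{ji}$, so that $\sum_i\beta_i=O(\delta)$. The term $s_jy_i\sigma^2\alpha_{ji}$ in (9) can only increase the margin, whatever the sign of $s_j$. Summing over the neurons gives
$$f_i-1=p_q\sigma^2\lambda_i+\beta_i'-\delta D_q(z_i)+O(\chi_i+\delta^2),\qquad0\le\beta'_i\le\beta_i.\tag{10}$$
We have $\chi_i=O(\delta)$ by (P4), so a tight constraint shows that $T_q=O(1)$. The functions $\psi_q,\tilde\psi_q,D_q$ are $O(1)$-Lipschitz.

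Each $\bar u_j$ is non-negative and supported on its own class. Hence, in the direction $-\hat g_q$, the function $\psi_q$ is non-increasing and $\tilde\psi_q$ is constant. Also $\|g_q\|\ge p_q\Lambda_q\ge1/2$. Therefore
$$D_q(z-t\hat g_q)\ge D_q(z)+t/2\qquad(t\ge0).\tag{11}$$

Call $i$ *regular* if $\chi_i\le\delta\omega$ and $\beta_i\le\delta\omega$. By (10) and complementary slackness, a regular $i\in I^{(q)}$ satisfies
$$p_q\sigma^2\lambda_i=\delta\,\phi(D_q(z_i))+O(\delta\omega),\qquad\text{and}\qquad D_q(z_i)\ge-O(\omega)\ \text{ if }\lambda_i>0.\tag{12}$$

The next lemma shows that the noise orthogonal to the means creates no significant interaction between different examples.

**Lemma C.1.** *All but $\operatorname{polylog}(d)$ examples are regular, and $\max_i\chi_i=o(\delta)$.*

*Proof.* By (8), the restriction of $\lambda$ to a cluster is $O(\delta)$ times a convex combination of indicators of sets of size at most $1/\delta$. By (P5), it follows that $\sum_{i\in I'}\chi_i^2=O(\delta^2)$ whenever $|I'|\le1/\delta$. So $\chi_i>\delta\omega$ for only $O(\omega^{-2})$ examples. Also, $\beta_i>\delta\omega$ for only $O(\omega^{-1})$ examples.

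Fix $q$. Call a cell *used* if it contains $z_i$ for a regular $i\in I^{(q)}$ with $\lambda_i>0$. Translate all used cells by one grid vector at distance $O(\omega)$ from $-\hat g_q/\ln d$. By (11) and (12), $D_q\ge1/(3\ln d)$ on the translates. So the regular examples of $I^{(q)}$ in them have $\lambda_i=\Omega(\delta/\ln d)$.

Since $\Lambda_q=O(1)$, the translates contain $O(\ln d/\delta)$ examples of $I^{(q)}$ in total. The translation changes the density of $z_i$ by a bounded factor. By (P4), the used cells therefore also contain $O(\ln d/\delta)$ examples of $I^{(q)}$.

For $l\in I_{qK}$, where $K$ is a used cell with center $z_K$, let $\lambda'_l=\delta\phi(D_q(z_K))/(p_q\sigma^2)=O(\delta)$. Let $\lambda'_l=0$ for the other $l\in I^{(q)}$. By (12),
$$\sum_{l\in I^{(q)}}|\lambda_l-\lambda'_l|=O(\omega\ln d)+\delta\operatorname{polylog}(d)=o(1).$$
As $\lambda'$ is constant on cells, (P4) gives, for every $i$,
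$$\Big|\sum_{l\in I^{(q)}\setminus\{i\}}\lambda_l\langle\zeta_l,\zeta_i\rangle\Big|\le o(\delta)+O(\delta^2)\sum_{K\text{ used}}\sqrt{|I_{qK}|}\le o(\delta)+\delta^{3/2}\operatorname{polylog}(d).\qquad∎$$

For a set $A$ of clusters let $c_A=\sum_{j:A_j=A}c_j$. Pass to a subsequence on which all $c_A,\Lambda_q,\bar z_q,T_q$ converge and, by the Arzelà–Ascoli theorem, all $\psi_q,\tilde\psi_q$ converge locally uniformly. We use the same symbols for the limits. With $\bar u_A=\sum_{r\in A}\Lambda_re_r$, they satisfy
$$\|\bar u_A\|=1\ \text{ if }c_A>0,\qquad\sum_{A\subseteq Q_\pm}c_A\bar u_A=\mathbf 1_{Q_\pm},\qquad g_q=\sum_{A\ni q}c_A\bar u_A,\qquad\tfrac12\|\theta\|^2\to\sum_Ac_A.\tag{13}$$
Let $B$ be the open unit ball of $\mathbb R^k$, and let $H_q=\{z\in B:\langle g_q,z\rangle<T_q\}$.

**Lemma C.2.** *In the limit, the following hold for every $q$.*

1. *$\psi_q=0$ on $H_q$, and every $z\in B$ with $D_q(z)\ge0$ lies in the closure of $H_q$.*
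2. *$T_q\ge-R\|g_q\|$, with equality if $R>0$.*
3. *$\bar z_q=-R\hat g_q$.*

*Proof.* Let $P=\{z\in B:D_q(z)>0\}$ and take $z\in P$. By (P3), Lemma C.1 and (12), every small ball around $z$ contains at least $n^{1-\|z\|^2-o(1)}$ regular examples of $I^{(q)}$, each with $\lambda_i=\Omega(\delta)$. Since $\Lambda_q=O(1)$, we get $\|z\|\ge R$.

Suppose that $\psi_q(z)+\tilde\psi_q(z)>0$. By (9), such an example has
$$\sum_{j:\,q\notin A_j\cup M_j}c_j\phi(h_{ji})=\Omega(\delta).$$
Each $h_{ji}$ in this sum is $O(\delta)$, so the neurons with $h_{ji}>0$ have total weight $\Omega(1)$. They have $\alpha_{ji}=\lambda_i$. Hence $\beta_i=\Omega(\delta)$, which contradicts regularity. Thus $\psi_q=\tilde\psi_q=0$ on $P$.

Next consider the probability measures that put mass $\lambda_i/\Lambda_q$ at $z_i$ for $i\in I^{(q)}$. For fixed $t>R$, their mass on $\{\|z\|\ge t\}$ is at most $O(\delta)\,n^{1-t^2+o(1)}\to0$. The irregular examples also have vanishing mass. By (12), every weak limit is supported on
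$$Z=\{z:\|z\|\le R,\ D_q(z)\ge0\}.$$
In particular, $Z$ is non-empty.

By (11), every $z\in B$ with $D_q(z)\ge0$ is in the closure of $P$, so $P$ is non-empty. On $P$ we have $D_q(z)=T_q-\langle g_q,z\rangle$. Hence $P$ is an open subset of $H_q$, and by continuity it is also closed in $H_q$. Since $H_q$ is convex, $P=H_q$. This proves item 1.

The set $Z$ lies in the closure of $H_q$, so $T_q\ge-R\|g_q\|$. If $R>0$, the reverse inequality holds because $H_q=P$ avoids the open ball of radius $R$. In that case $Z=\{-R\hat g_q\}$, and the same is trivially true if $R=0$. Item 3 follows. ∎

For $A$ with $c_A>0$ and a cluster $q\notin A$ of the same class, define
$$\rho=\langle\bar u_A,\hat g_q\rangle\ge0,\qquad\rho'=\sum_{r\in A}\Lambda_r\hat g_r(q)\ge0,$$
and let $\Gamma(A,q)$ be given by (3). By Lemma C.2, $\sum_{r\in A}\Lambda_r\bar z_r(q)=-R\rho'$. Splitting $z$ into components along and orthogonal to $\hat g_q$ gives
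$$\max\big\{\langle\bar u_A,z\rangle-R\rho':\ \|z\|\le1,\ \langle\hat g_q,z\rangle\le-R\big\}=\Gamma(A,q).\tag{14}$$

It is convenient to write $\rho$ and $\rho'$ probabilistically. Fix a class $Q$, and let $C=\sum_{A\subseteq Q}c_A$. Draw a random set $\mathsf A\subseteq Q$ with probabilities $c_A/C$, and let
$$U=\bar u_{\mathsf A},\qquad m_q=\mathbb E[U\mid q\in\mathsf A].$$
By (13), $\mathbb EU=\mathbf 1_Q/C$, $\Pr[q\in\mathsf A]=1/(C\Lambda_q)$ and $\hat g_q=m_q/\|m_q\|$. Moreover, $m_r(q)=C\Lambda_q\Lambda_r\Pr[q,r\in\mathsf A]=m_q(r)$. Hence
$$\rho=\sum_{r\in Q}\frac{\bar u_A(r)\,m_q(r)}{\|m_q\|},\qquad\rho'=\sum_{r\in Q}\frac{\bar u_A(r)\,m_q(r)}{\|m_r\|}.\tag{15}$$
Finally, let $\kappa=\|\mathbb EU\|=\sqrt{|Q|}/C\le1$.

### C.3 Proof of part 1

**Lemma C.3.** *If $\kappa<1$, then there are $A\subseteq Q$ with $c_A>0$ and $q\in Q\setminus A$ for which $\rho\le\kappa$ and $\rho'\le\kappa$.*

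*Proof.* Among the sets $A\subseteq Q$ with $c_A>0$, choose one that minimizes $\langle\bar u_A,\mathbf 1_Q\rangle/\sqrt{|Q|}$. Call the minimum $\kappa_0\in(0,1]$. Each $m_r$ is an average of values of $U$, so $\|m_r\|\ge\kappa_0$. By (15), it suffices to find $q\in Q\setminus A$ with $\langle\bar u_A,m_q\rangle\le\kappa\kappa_0$.

Let $Y=\langle\bar u_A,U\rangle$. Then $\mathbb EY=\kappa\kappa_0<1$. Since $\|U\|=1$, we also have $\sum_{q\in\mathsf A\setminus A}\Lambda_q^2=1-Y$. With the weights $\pi_q=\Lambda_q^2\Pr[q\in\mathsf A]$, this gives
$$\sum_{q\in Q\setminus A}\pi_q=1-\mathbb EY>0,\qquad\sum_{q\in Q\setminus A}\pi_q\langle\bar u_A,m_q\rangle=\mathbb E[Y(1-Y)]\le\mathbb EY\,(1-\mathbb EY).$$
So some $q\in Q\setminus A$ has $\langle\bar u_A,m_q\rangle\le\mathbb EY$. ∎

Now suppose that there are no masks. Let $c_A>0$, and let $q\notin A$ be in the same class. For the neurons with $A_j=A$, the first term of $o_{jq}$ in (9) is non-negative. So in the limit
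$$\psi_q(z)\ge c_A\,\phi(\langle\bar u_A,z\rangle-R\rho').$$
By Lemma C.2 and continuity, $\psi_q$ vanishes on the cap in (14). Hence $\Gamma(A,q)\le0$.

If $\kappa<1$, apply this to the pair from Lemma C.3. We get $\sqrt{1-R^2}\sqrt{1-\kappa^2}\le2R\kappa$, that is,
$$\kappa^2\ge\frac{1-R^2}{1+3R^2}=\frac1{8a-3}.$$
Thus $\kappa_a\le\kappa\le1$ for both classes. The sequence of KKT points was arbitrary, so by (13), uniformly over KKT points of all widths,
$$\sqrt{k_+}+\sqrt{k_-}-o(1)\le\tfrac12\|\theta\|^2\le\frac{\sqrt{k_+}+\sqrt{k_-}}{\kappa_a}+o(1).$$

At every feasible width, (1) has a global minimizer, and it is a KKT point. So the left inequality and (4) give
$$\frac1{2\gamma^*}\to\sqrt{k_+}+\sqrt{k_-}.\tag{16}$$
The right inequality now proves part 1. ∎

### C.4 Proof of part 2

Here $R>0$ and $\kappa_a<1$. We minimize a masked problem, and then show that the masks can be removed.

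**The masks.** Choose integers $2\le J'<J$ such that, with $t_0=(J'-1)/(J-1)$,
$$\frac{t_0}{\sqrt{t_0+(1-t_0)/J'}}>\kappa_a\qquad\text{and}\qquad\sqrt{t_0+(1-t_0)/J}<\kappa_a+\epsilon.\tag{17}$$
To do so, let $J\to\infty$ with $J'/J$ tending to a number slightly above $\kappa_a^2$. Both left-hand sides then tend to the square root of that number.

Each class $Q$ gets $J$ neurons of its own sign, so the width is $m=2J$. Assign to each $q\in Q$ a set $S_q\subseteq[J]$. Every set of size $J'$ is assigned to exactly $\lfloor|Q|/\binom J{J'}\rfloor$ clusters, and the leftover clusters get $S_q=[J]$. Mask neuron $j$ on the clusters $q\in Q$ with $j\notin S_q$. Define
$$W_j=\sum_{q\in Q:\ j\in S_q}\frac{e_q}{|S_q|},\qquad\text{so that}\qquad\sum_{j\in[J]}W_j=\mathbf 1_Q.$$

By symmetry, the vectors $W_j$ have a common norm $W$ and a common pairwise cosine $t$. As $|Q|\to\infty$, we have $t\to t_0$. Choose $k_0$ so that for $|Q|\ge k_0$ we have $t<1$, and (17) holds with $t$ in place of $t_0$. Then the $W_j$ are linearly independent, and
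$$\frac{\sqrt{|Q|}}{JW}=\sqrt{t+(1-t)/J}<\kappa_a+\epsilon.\tag{18}$$

**The masked minimizers.** Consider (1) for the masked network, with each $v_j$ restricted to be zero or of its prescribed sign. By (P1), a network with $|v_j|w_j=(1+o(1))W_j$ is feasible. So global minimizers exist, and their value is at most $o(1)$ plus the sum of $JW$ over the two classes.

Take any sequence of global minimizers. If $v_j=0$, then $w_j=0$ by minimality. The sign restrictions are inactive for the other neurons. So the minimizers are masked KKT points, and Section C.2 applies.

Along a subsequence, $c_j\bar u_j\to V_j$, with $V_j=0$ for a zero neuron. The vector $V_j$ is supported on $\{q:j\in S_q\}$. Within each class, $\sum_jV_j=\mathbf 1_Q$ and $C=\sum_j\|V_j\|$.

Let $\Lambda^*=\sum_{q\in Q}e_q/(W|S_q|)$. Its restriction to $\{q:j\in S_q\}$ is the unit vector $W_j/W$. Hence
$$C\ge\sum_j\langle V_j,\Lambda^*\rangle=\langle\mathbf 1_Q,\Lambda^*\rangle=\sum_j\langle W_j,\Lambda^*\rangle=JW.$$
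The upper bound on the value forces equality in both classes. So each $V_j$ is a multiple of $W_j$, and $V_j=W_j$ by linear independence. For large $d$, it follows that $v_j\ne0$, that $A_j=\{q:j\in S_q\}$, and that $\psi_q\equiv0$.

In the limit, $m_r$ is the average of the unit vectors $W_j/W$ over $j\in S_r$. So $\|m_r\|^2=t+(1-t)/|S_r|$. If $j$ is masked on $q$, then $|S_q|=J'$ and $\langle W_j/W,m_q\rangle=t$. By (15) and (17),
$$\rho'\ge\rho=\frac t{\sqrt{t+(1-t)/J'}}>\kappa_a,\qquad\text{and hence}\qquad\Gamma(A_j,q)<0.\tag{19}$$

**Removing the masks.** We claim that for large $d$, every masked minimizer has $h_{ji}<0$ whenever $f_i=1$ and $j$ is masked on $q=q_i$.

Otherwise, take a sequence of counterexamples with $j,q$ fixed and $z_i\to z$, where $\|z\|\le1$. By (10) and Lemma C.1, $D_q(z)\ge0$. Since $\bar\alpha_{jq}=0$, (9) and Lemma C.1 give
$$h_{ji}/\delta\to\langle\bar u_{A_j},z\rangle-R\rho'.$$
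Obtain $z'$ from $z$ by replacing its coordinates in the class of $q$ with $\min\{\langle\hat g_q,z\rangle,0\}\,\hat g_q$. There are two cases.

- If $z'=z$, then $\langle\bar u_{A_j},z\rangle\le0$. The limit is then at most $-R\rho'<0$.
- If $z'\ne z$, then $\|z'\|<\|z\|\le1$. Also $D_q(z')\ge D_q(z)\ge0$, since $\psi_q\equiv0$ and $\tilde\psi_q(z')=\tilde\psi_q(z)$. Lemma C.2 gives $\langle\hat g_q,z'\rangle\le-R<0$, and hence $\langle\hat g_q,z\rangle\le-R$. By (14) and (19), the limit is negative.

Both cases contradict $h_{ji}\ge0$, which proves the claim.

Let $\theta$ be a masked minimizer. In a neighborhood of $\theta$, removing the masks cannot decrease any margin. By the claim, it does not change the margins that are tight at $\theta$, and the smallest masked margin is one of these. So the masked and unmasked normalized margins agree near $\theta$.

Thus $\theta$ is a local minimizer of (1). By (16) and (18), its normalized margin $\gamma_0$ satisfies $\gamma_0\le(\kappa_a+\epsilon)\gamma^*$ for large $d$.

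**Gradient flow.** We use the monotonicity of $\tilde\gamma$ to trap the flow (cf. [LLWA21]). The directions of the masked minimizers form a compact subset of the unit sphere. Let $\mathcal V$ be a closed neighborhood of this set in the sphere, small enough that the two normalized margins agree on it. Then $\gamma\le\gamma_0$ on $\mathcal V$, and $\gamma\le\gamma_1$ on its boundary for some $0<\gamma_1<\gamma_0$.

The set
$$\{\theta:\ \theta/\|\theta\|\in\operatorname{int}\mathcal V,\ \ \mathcal L(\theta)<1/n,\ \ \tilde\gamma(\theta)>\gamma_1\}$$
is open, and it contains all large multiples of a masked minimizer. By Theorem 2.1, a trajectory that starts in it has $\gamma\ge\tilde\gamma>\gamma_1$ at all times. Its direction therefore never reaches the boundary of $\mathcal V$. It converges in direction to a KKT point whose normalized margin is at most $\gamma_0$. ∎
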